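# Causal de Finetti on General Spaces: When Conditional Independence Yields Independent Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal de Finetti theorem of Guo, Tóth, Schölkopf and Huszár says that an exchangeable sequence is generated by independent causal mechanisms exactly when it satisfies certain conditional independences. It was stated for binary variables, and its extension to general variables, including continuous ones, was left open.

We settle this question for every directed acyclic graph and all standard Borel alphabets. The extension is true whenever finite samples have strictly positive densities. With no assumption on the law, it is true if and only if every variable with a child is binary and no two nodes are joined by more than one directed path. In particular, it fails for a three-valued cause, and the published multivariate statement needs an additional hypothesis even for three binary variables. For a cause that has a density in each environment, we identify the exact condition on its supports under which the theorem holds. We also show that, when densities exist, a family of Bell-type inequalities detects every failure.

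## 1 Introduction

A modelling assumption is easier to assess once it has been translated into a property of observable data. De Finetti's theorem does this for Bayesian modelling: an infinite sequence is i.i.d. given some latent parameter exactly when it is exchangeable.

Causal machine learning relies on a stronger assumption, that of *independent causal mechanisms*. Each variable is produced from its parents by a mechanism. The mechanisms vary from one environment to another, but they vary independently. For a cause $X$ and an effect $Y$, the samples from one environment then have the law

$$
\iint \prod_{j=1}^n p(x^j\mid\theta)\,p(y^j\mid x^j,w)\;\mu(d\theta)\,\rho(dw).
$$

Guo et al. (2023) proposed an observable equivalent. Their *causal de Finetti theorem* says that an exchangeable sequence of binary pairs has this form exactly when, given the past causes, the past effects carry no information about the next cause. They give a corresponding statement for binary variables on any directed acyclic graph (DAG). The theorem has since been used in work on causal effects (Guo et al., 2024) and on Gaussian dynamical systems (Rajendran et al., 2024).

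Most applications involve variables that are not binary, so it matters whether the equivalence extends to general spaces, as de Finetti's own theorem does. The difficulty is that an environment reveals a mechanism only on the inputs that occur in it. Conditional independence makes these partial views agree where they overlap, but there need not be one mechanism that explains them all.

We determine when there is one.

1. If finite samples have strictly positive densities, the equivalence holds on all DAGs and standard Borel spaces. If the densities may vanish, it holds once a family of inequalities is added (Theorem 3.1).
2. For a dominated cause, conditional independence suffices for every effect if and only if the supports of the environments contain no *cycle* or *hole* (Theorem 3.2).
3. With no assumption on the law, the equivalence holds if and only if the DAG is a multitree and every variable with a child is binary (Theorem 3.3).

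## 2 Setup

### 2.1 Preliminaries and Notation

All sample spaces are standard Borel, and $\mathcal P(E)$ is the space of probability measures on $E$. Superscripts index samples and subscripts index variables, so $X_A^{1:n}$ denotes the variables in $A$ over the first $n$ samples. For a measure $\lambda$ and a kernel $\varphi$, we write $\lambda\otimes\varphi$ for $\lambda(dx)\varphi(x;dy)$. Two measures are *equivalent* if they have the same null sets.

We use three standard facts (Kallenberg, 2017, 2021).

- **Topology.** Every standard Borel space has a compact metric that generates its $\sigma$-algebra. We fix such metrics, so that each $\mathcal P(E)$ is compact and metrisable in the weak topology.
- **Disintegration.** There is a jointly measurable map $D:\mathcal P(\mathcal X\times\mathcal Y)\times\mathcal X\to\mathcal P(\mathcal Y)$ with $\gamma=\gamma_{\mathcal X}\otimes D(\gamma,\cdot)$ for every $\gamma$, where $\gamma_{\mathcal X}$ is the first marginal. Densities with respect to a fixed measure can likewise be chosen jointly measurable.
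- **Randomisation.** Any pair $(\theta,Q)$ of random elements has the law of $(\theta,q(\theta,W))$, for some measurable $q$ and a uniform $W\in[0,1]$ independent of $\theta$.

A *mechanism* from $\mathcal X$ to $\mathcal Y$ is a random parameter $W$, in any measurable space, together with a jointly measurable map $\psi(w,x)\in\mathcal P(\mathcal Y)$.

Let $(X^n,Y^n)_{n\ge1}$ be an exchangeable sequence of pairs. We write $P_n$ for the law of $X^{1:n}$, set $\lambda=P_1$, and write $k_n(x;\cdot)$ for the conditional law of $Y^{1:n}$ given $X^{1:n}=x$. We consider three properties.

**(P)** For every $n$, $\;Y^{1:n}\perp X^{n+1}\mid X^{1:n}$.

**(B)** For every $n$ and every bounded measurable $g$,

$$
\mathbb E\,g(X^{1:n},Y^{1:n})\le\sup_\varphi\int g(x,y)\,P_n(dx)\prod_{j=1}^n\varphi(x^j;dy^j),
$$

where $\varphi$ ranges over non-random kernels from $\mathcal X$ to $\mathcal Y$.

**(R)** There is one mechanism $(W,\psi)$ such that, for every $n$ and $P_n$-almost every $x$,

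$$
k_n(x;\cdot)=\mathbb E\bigotimes_{j=1}^n\psi(W,x^j).
$$

Property (R) implies (B), because an average is at most a supremum. It also implies (P), because the first $n$ coordinates of $k_{n+1}(x;\cdot)$ then have a law that does not depend on $x^{n+1}$.

### 2.2 Three Classes of Exchangeable Laws

Fix a DAG $G$ on $\{1,\dots,d\}$ and alphabets $\mathcal X_i$, each with at least two points. Let $\mathrm{pa}(i)$ be the parents of $i$, and let $\mathrm{nd}(i)$ be the nodes other than $i$ that are not its descendants. We say that node $i$ satisfies (P), (B) or (R) if the pair sequence $(X^n_{\mathrm{pa}(i)},X^n_i)_n$ does. At a root, (R) is de Finetti's theorem.

We distinguish three classes of exchangeable laws.

- **Conditional independence, $\mathcal C$:** for all $i$ and $n$,
$$
X_i^{1:n}\perp\bigl(X^{1:n}_{\mathrm{nd}(i)\setminus\mathrm{pa}(i)},\,X^{n+1}_{\mathrm{nd}(i)}\bigr)\;\big|\;X^{1:n}_{\mathrm{pa}(i)}.\tag{1}
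$$
- **Bell-type inequalities, $\mathcal B$:** the law is in $\mathcal C$ and every node satisfies (B).
- **Independent mechanisms, $\mathcal I$:** there are mechanisms $(W_i,\psi_i)$ with independent parameters such that, given the parameters, the samples are i.i.d. with law $\prod_i\psi_i(W_i,x_{\mathrm{pa}(i)};dx_i)$.

The causal de Finetti statement is that $\mathcal I=\mathcal C$. We first reduce it to individual nodes.

Call a law *block Markov* if, for every $n$, the blocks $X_1^{1:n},\dots,X_d^{1:n}$ satisfy the local Markov property of $G$. Equivalently, their joint law is a product along $G$ of kernels from parent blocks to child blocks. Each kernel in such a product is a version of the conditional law of the child given its parents (see Lauritzen et al., 1990).

**Lemma 2.1.** *An exchangeable law is in $\mathcal C$ if and only if it is block Markov and every node satisfies (P). It is in $\mathcal I$ if and only if it is block Markov and every node satisfies (R). Consequently $\mathcal I\subseteq\mathcal B\subseteq\mathcal C$.*

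*Proof.* Dropping variables from (1) gives both the block Markov property and (P). Conversely, the block Markov property for $n+1$ samples gives

$$
X_i^{1:n}\perp X^{1:n+1}_{\mathrm{nd}(i)}\mid X^{1:n+1}_{\mathrm{pa}(i)}.
$$

By (P), the conditional law of $X_i^{1:n}$ here depends only on $X^{1:n}_{\mathrm{pa}(i)}$. This is (1).

For a law in $\mathcal I$, integrating out the independent parameters writes the law of $n$ samples as the product over $i$ of the kernels $\mathbb E\bigotimes_j\psi_i(W_i,x^j_{\mathrm{pa}(i)})$. This gives the block Markov property and (R). Conversely, those two properties give the same product formula, which is realised by drawing the $W_i$ independently. ∎

Both inclusions can be strict. The next two examples place Specker's triangle (Specker, 1960) and the box of Popescu and Rohrlich (1994) inside exchangeable sequences.

**Lemma 2.2.** *For the graph $X\to Y$ with $X\in\{1,2,3\}$ and $Y\in\{0,1\}$, there is a law in $\mathcal C\setminus\mathcal B$.*

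*Proof.* Choose an ordered pair $(a,b)$ of distinct elements of $\{1,2,3\}$ uniformly. Draw the samples i.i.d. and uniformly from $\{(a,0),(b,1)\}$.

If $X^{1:n}$ contains two values, then $X^{n+1}$ is uniform on them, whatever $Y^{1:n}$ is. If it contains one value, then $X^{n+1}$ repeats that value with probability $1/2$ and takes each other value with probability $1/4$, again whatever $Y^{1:n}$ is. So (P) holds.

Let $g=\mathbf 1\{X^1<X^2,\,Y^1\ne Y^2\}$. Each ordered pair of distinct causes has probability $1/12$, so $\mathbb Eg=3/12$. For a fixed kernel $\varphi$, draw independent bits $\beta_x\sim\varphi(x)$ for $x=1,2,3$. At most two of the three pairs of bits differ, so the right side of (B) is at most $2/12$. ∎

The example has a continuous version. Add independent uniform noise on $[0,1)$ to each $X^n$ and $Y^n$. Then (P) still holds, and every environment has a Lebesgue density. A mechanism for this law would give one for the original, by rounding its output down and averaging its input over unit intervals. So (R) still fails.

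**Lemma 2.3.** *For binary variables on the graph with edges $U\to V$, $U\to Y$ and $V\to Y$, there is a law in $\mathcal C\setminus\mathcal B$. On two samples, its total variation distance from every law in $\mathcal I$ is at least $1/64$.*

*Proof.* Let $B,C_0,C_1,U^1,U^2,\dots$ be independent fair bits, and set

$$
V^n=C_{U^n},\qquad Y^n=B\oplus(U^nC_0C_1).
$$

The samples are i.i.d. given $(B,C_0,C_1)$. Condition (1) is immediate at $U$ and $V$.

For $Y$, condition on $C_0$, $C_1$ and all the $U^j$. If $U^1=\dots=U^n$, then $Y^{1:n}$ is one fair bit repeated. Otherwise $C_0$ and $C_1$ can both be read from $(U,V)^{1:n}$. In both cases the conditional law of $Y^{1:n}$ depends only on $(U,V)^{1:n}$. So the law is in $\mathcal C$.

For $a,b\in\{0,1\}$, let $E_{ab}$ be the event that $(U^1,V^1)=(0,a)$ and $(U^2,V^2)=(1,b)$. Any fixed kernel, and hence any mechanism, satisfies

$$
\sum_{a,b}\Pr\bigl(Y^1\oplus Y^2=ab\mid E_{ab}\bigr)\le3\tag{2}
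$$

when these events have positive probability. This is the inequality of Clauser et al. (1969). To see it, draw an independent output $\beta_{uv}$ for each input $(u,v)$. The four equations $\beta_{0a}\oplus\beta_{1b}=ab$ sum to $0=1$ modulo 2, so one of them fails. In our law each $E_{ab}$ has probability $1/16$ and the sum in (2) is 4. So (B) fails.

Finally, suppose a law in $\mathcal I$ is at distance $t<1/16$. Under that law, each $E_{ab}$ occurs with its equation satisfied with probability at least $1/16-t$, and with its equation violated with probability at most $t$. By (2), for some $(a,b)$ the second probability is at least a third of the first. Hence $t\ge1/64$. ∎

**Lemma 2.4.** *For the graph $X\to Y$ with $X\in[0,1]$ and $Y\in\{0,1\}$, there is a law in $\mathcal B\setminus\mathcal I$.*

*Proof.* Use the Dirichlet process urn of Blackwell and MacQueen (1973). With probability $1/(n+1)$, pair $n+1$ is a fresh uniform point with a fresh fair bit. Otherwise it repeats a uniformly chosen earlier pair. This sequence is exchangeable. The conditional law of $X^{n+1}$ depends only on $X^{1:n}$, so (P) holds.

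Keep the same causes, and consider the mechanism that gives an independent fair bit to each dyadic interval of length $2^{-r}$. As $r\to\infty$, distinct causes eventually lie in distinct intervals, so the law of $n$ pairs converges to ours in total variation. The right side of (B) does not change with $r$, so our law satisfies (B).

Suppose it satisfies (R), and put $p(w,x)=\psi(w,x;\{1\})$. Repeated causes have equal effects, so $p\in\{0,1\}$ almost everywhere. Distinct causes have independent fair effects, so

$$
\mathbb E\bigl[(p(W,x)-\tfrac12)(p(W,x')-\tfrac12)\bigr]=0
$$

for Lebesgue-almost every $(x,x')$. Integrating over $I\times I$ shows that, almost surely, $\int_I(p(W,x)-\frac12)\,dx=0$ for every rational interval $I$. Thus $p=1/2$ almost everywhere, a contradiction. ∎

### 2.3 De Finetti's Theorem

An infinite exchangeable sequence in a standard Borel space is i.i.d. given a random measure, called its *directing measure* (Hewitt and Savage, 1955; Kallenberg, 2021). This measure is almost surely a measurable function of the sequence. In particular, the law of a random probability measure $\Gamma$ is determined by the measures $\mathbb E\,\Gamma^{\otimes n}$.

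We write $\theta$ for the directing measure of the causes and call its law $\mu$ the *hyperprior*. Thus $P_n=\int\theta^{\otimes n}\mu(d\theta)$.

### 2.4 Vorob'ev's Theorem

A *complex* on $\{1,\dots,r\}$ is a family $\Delta$ of subsets, called *faces*, that contains the singletons and is closed under taking subsets. Its two-element faces form a graph. We call $\Delta$ *chordal* if every clique of this graph is a face and the graph has no chordless cycle of length at least four.

A family of laws $K_F$ on $E^F$, for $F\in\Delta$, is *consistent* if $K_{F'}$ is the marginal of $K_F$ whenever $F'\subseteq F$.

**Lemma 2.5** (Vorob'ev, 1962; Kellerer, 1964). *If $\Delta$ is chordal and $E$ is standard Borel, every consistent family consists of marginals of one law on $E^r$.*

*Proof.* A chordal graph has a vertex $v$ whose neighbours form a clique $N$ (Dirac, 1961). By induction, construct the variables other than $v$. Then draw variable $v$ from its conditional law under $K_{N\cup\{v\}}$ given the variables in $N$. Every face containing $v$ lies in $N\cup\{v\}$, so all the marginals are correct. ∎

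## 3 Causal de Finetti on General Spaces

### 3.1 Definitions

The hyperprior $\mu$ is *dominated* if $\mu$-almost every $\theta$ has a density with respect to one $\sigma$-finite measure. This includes all countable causes, and all causes with a Lebesgue density in each environment. The density of $\lambda$ is then the average of the densities of the $\theta$, so almost every $\theta$ has a density $f(\theta,\cdot)$ with respect to $\lambda$.

Borel sets $A_1,\dots,A_m\subseteq\mathcal X$ *co-occur* if $P_m(A_1\times\dots\times A_m)>0$. Equivalently, with positive probability $\theta$ gives positive mass to all of them. A *cell* is a Borel set of positive $\lambda$-measure in which any two subsets of positive $\lambda$-measure co-occur.

An *obstruction* is a family of disjoint cells $A_1,\dots,A_m$ of one of two kinds.

- **Cycle:** $m\ge4$, and two distinct cells co-occur exactly when they are consecutive modulo $m$.
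- **Hole:** $m\ge3$, and every $m-1$ of the cells co-occur, but all $m$ do not.

The three causes in Lemma 2.2 form a hole. The four values of $(U,V)$ in Lemma 2.3 form a cycle.

We will construct mechanisms as random elements of the compact metrisable space

$$
\mathcal K=\{\gamma\in\mathcal P(\mathcal X\times\mathcal Y):\gamma_{\mathcal X}=\lambda\}.
$$

A random $\Gamma\in\mathcal K$ defines the mechanism $(\Gamma,D)$. For $u\in L^1(\lambda^{\otimes n})$ and continuous $g$, the function

$$
\gamma\longmapsto\int u(x)\,g(x,y)\,\gamma^{\otimes n}(dx,dy)\tag{3}
$$

is bounded and continuous on $\mathcal K$. This is clear for continuous $u$. For general $u$, approximation in $L^1(\lambda^{\otimes n})$ approximates (3) uniformly, because the first marginal is fixed.

### 3.2 Equivalence for Laws with Densities

**Theorem 3.1.** *Suppose that $P_n\ll\lambda^{\otimes n}$ for every $n$.*

1. *(R) is equivalent to (B).*
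2. *If $P_n$ is equivalent to $\lambda^{\otimes n}$ for every $n$, then (R) is equivalent to (P).*

*Proof.* We have seen that (R) implies (B) and (P), so we prove the converses.

First assume (B). Let $L_n$ be the law of the first $n$ pairs, and let $p_n=dP_n/d\lambda^{\otimes n}$. For $\gamma\in\mathcal K$, put $\Phi_n(\gamma)=p_n\gamma^{\otimes n}$. This is the law obtained by drawing causes from $P_n$ and passing each through $D(\gamma,\cdot)$. By (3), $\Phi_n$ is continuous, so the mixtures $\int\Phi_n\,d\rho$ with $\rho\in\mathcal P(\mathcal K)$ form a compact convex set.

If $L_n$ were outside this set, the Hahn–Banach theorem would give a continuous $g$ with

$$
\int g\,dL_n>\sup_{\gamma\in\mathcal K}\int g\,d\Phi_n(\gamma).
$$

This contradicts (B), since every kernel $\varphi$ gives a point $\lambda\otimes\varphi$ of $\mathcal K$. So the compact sets $\{\rho:\int\Phi_n\,d\rho=L_n\}$ are nonempty. They decrease with $n$, by taking marginals. A law $\rho$ in their intersection gives (R).

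Now assume (P) and equivalence, and put $R_n=\lambda^{\otimes n}\otimes k_n$. By exchangeability, $k_n$ commutes with permutations. By (P), the marginal of $k_{n+1}(x;\cdot)$ on its first $n$ coordinates is $k_n(x^{1:n};\cdot)$. These identities hold almost everywhere under the laws of the causes, and therefore under the powers of $\lambda$.

The $R_n$ are thus the marginals of an exchangeable sequence whose causes are i.i.d. with law $\lambda$. Its directing measure $\Gamma$ lies in $\mathcal K$ almost surely, and

$$
R_n=\mathbb E\,\Gamma^{\otimes n}=\lambda^{\otimes n}(dx)\;\mathbb E\bigotimes_jD(\Gamma,x^j).
$$

So $(\Gamma,D)$ represents $k_n$ almost everywhere under $\lambda^{\otimes n}$, and hence under $P_n$. ∎

This gives the causal de Finetti theorem for continuous and mixed variables.

**Corollary 3.1.1.** *Let $G$ be any DAG with standard Borel alphabets, and let $\lambda_0$ be a $\sigma$-finite measure on $\prod_i\mathcal X_i$. Suppose that, for every $n$, the first $n$ samples of an exchangeable law have a density with respect to $\lambda_0^{\otimes n}$. Then the law is in $\mathcal I$ if and only if it is in $\mathcal B$. If the densities are strictly positive, it is in $\mathcal I$ if and only if it is in $\mathcal C$.*

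*Proof.* Replace $\lambda_0$ by an equivalent probability measure. Fix a node, and let $\lambda_1$ be the marginal of $\lambda_0$ on its parents. Absolute continuity and equivalence pass to marginals, so $P_n\ll\lambda_1^{\otimes n}$, with equivalence in the positive case. Moreover, $P_n$ is concentrated on $\{d\lambda/d\lambda_1>0\}^n$, where $\lambda_1^{\otimes n}$ and $\lambda^{\otimes n}$ are equivalent. Apply Theorem 3.1 and Lemma 2.1. ∎

### 3.3 The Exact Condition on Supports

Positivity is sufficient but not necessary. The exact condition is the following.

**Theorem 3.2.** *Let $\mu$ be a dominated hyperprior on a standard Borel space $\mathcal X$, and let $\mathcal Y$ be standard Borel with at least two points. The following are equivalent.*

1. *Every exchangeable sequence in $\mathcal X\times\mathcal Y$ that has hyperprior $\mu$ and satisfies (P) also satisfies (R).*
2. *The hyperprior $\mu$ has no obstruction.*

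The proof uses two lemmas. The first shows that (P) supplies countably many local mechanisms that agree on their overlaps. In this subsection $W$ is uniform on $[0,1]$ whenever it is the parameter of a local mechanism.

**Lemma 3.1.** *Suppose that $\mu$ is dominated and (P) holds. Then there are Borel sets $S_a\subseteq\mathcal X$ and mechanisms $(W,\kappa_a)$, for $a\in\mathbb N$, with the following properties.*

- **(L1)** *For every $n$, $P_n$ is equivalent to the restriction of $\lambda^{\otimes n}$ to $\bigcup_aS_a^n$.*
- **(L2)** *For all $a$ and $n$, $\;k_n(x;\cdot)=\mathbb E\bigotimes_j\kappa_a(W,x^j)$ for $\lambda^{\otimes n}$-almost every $x\in S_a^n$.*
- **(L3)** *For all points $z_1,\dots,z_m\in S_a\cap S_b$, the vectors $(\kappa_a(W,z_j))_j$ and $(\kappa_b(W,z_j))_j$ have the same law.*

*Up to a $\lambda$-null set, $S_a=\{f(\theta_a,\cdot)>0\}$, where the $\theta_a$ can be taken from any prescribed set of full $\mu$-measure.*

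*Proof.* For $m\ge n$, (P) gives $Y^{1:n}\perp X^{m+1}\mid X^{1:m}$. So the conditional law of $Y^{1:n}$ given $X^{1:m}$ is $k_n(X^{1:n};\cdot)$ for all such $m$. By martingale convergence, the same holds given all the causes. Since $\theta$ is a function of the causes, the law of $(\theta,X^{1:n},Y^{1:n})$ is

$$
\mu(d\theta)\,\theta^{\otimes n}(dx)\,k_n(x;dy).
$$

Let $Q$ be the directing measure of the pairs, whose first marginal is $\theta$. Represent $Q$ as $q(\theta,W)$ by randomisation, and put $\kappa_\theta(w,x)=D(q(\theta,w),x)$. The same joint law then equals

$$
\mu(d\theta)\,\theta^{\otimes n}(dx)\;\mathbb E\bigotimes_j\kappa_\theta(W,x^j).
$$

So for $\mu$-almost every $\theta$ and every $n$, the two kernels agree $\theta^{\otimes n}$-almost everywhere.

Draw $\theta_1,\theta_2,\dots$ i.i.d. from $\mu$. Put $S_a=\{f(\theta_a,\cdot)>0\}$ and $\kappa_a=\kappa_{\theta_a}$. Then (L2) holds almost surely. The density of $P_n$ is

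$$
p_n(x)=\int\prod_jf(\theta,x^j)\,\mu(d\theta).
$$

For fixed $x$, the event $x\in\bigcup_aS_a^n$ has probability one if $p_n(x)>0$, and zero otherwise. By Fubini's theorem, (L1) holds almost surely. Fix a sequence $(\theta_a)$ in the prescribed set for which (L1) and (L2) hold.

For (L3), suppose that $S=S_a\cap S_b$ has positive measure, and let $\lambda_S$ be $\lambda$ conditioned on $S$. Put $\Gamma_c=\lambda_S\otimes\kappa_c(W,\cdot)$ for $c\in\{a,b\}$. By (L2),

$$
\mathbb E\,\Gamma_a^{\otimes n}=\lambda_S^{\otimes n}\otimes k_n=\mathbb E\,\Gamma_b^{\otimes n}
$$

for every $n$. Hence $\Gamma_a$ and $\Gamma_b$ have the same law.

By uniqueness of disintegration and Fubini's theorem, for every $z\in S$ outside a $\lambda$-null set we have $\kappa_c(W,z)=D(\Gamma_c,z)$ almost surely, for both values of $c$. This proves (L3) for all points outside that null set. Finally, remove from every $S_a$ the union of these countably many null sets and of all null intersections $S_b\cap S_c$. ∎

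By (L1), sets $A_1,\dots,A_m$ co-occur exactly when some $S_a$ meets each of them in positive measure. For points $z_1,\dots,z_r\in\bigcup_aS_a$, define the complex

$$
\Delta(z)=\bigl\{F:\text{ some }S_a\text{ contains }z_j\text{ for every }j\in F\bigr\}.
$$

The second lemma glues the local mechanisms into one measurable mechanism.

**Lemma 3.2.** *In the setting of Lemma 3.1, suppose the following. Whenever $A_1,\dots,A_r$ are disjoint Borel sets of positive measure, each contained in some $S_a$, there are points $z_j\in A_j$ for which $\Delta(z)$ is chordal. Then (R) holds.*

*Proof.* We build a sequence of approximate mechanisms and pass to a limit.

Let $\delta\le1$ metrise $\mathcal P(\mathcal Y)$, and define a pseudometric on $S_a$ by

$$
d_a(x,x')=\mathbb E\,\delta\bigl(\kappa_a(W,x),\kappa_a(W,x')\bigr).
$$

It is separable, because the measurable maps $[0,1]\to\mathcal P(\mathcal Y)$ form a separable space under this distance. Its balls are Borel by Fubini's theorem.

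Fix $M\ge2$. By separability, $\bigcup_aS_a$ has a countable Borel partition with two properties:

- each part is contained in some $S_b$;
- for each $a\le M$, each part is either disjoint from $S_a$, or contained in $S_a$ with $d_a$-diameter at most $1/M$.

By (L1), the union has full measure. Keep finitely many parts $A_1,\dots,A_r$ of positive measure, with total measure at least $1-1/M$. Choose $z_j\in A_j$ so that $\Delta(z)$ is chordal.

For $F\in\Delta(z)$, let $K_F$ be the law of $(\kappa_a(W,z_j))_{j\in F}$, where $S_a$ contains these points. By (L3), this does not depend on $a$, so the family is consistent. Lemma 2.5 gives random elements $\xi_1,\dots,\xi_r$ of $\mathcal P(\mathcal Y)$ with these marginals. Fix $e_0\in\mathcal P(\mathcal Y)$, and define

$$
\Psi_M(x)=\begin{cases}\xi_j&\text{if }x\in A_j,\\ e_0&\text{if }x\notin\bigcup_jA_j,\end{cases}
\qquad\qquad\Gamma_M=\lambda\otimes\Psi_M\in\mathcal K.
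$$

For $a\le M$, the set $\{j:A_j\subseteq S_a\}$ is a face, and the other $A_j$ miss $S_a$. So on $S_a$, the kernel $\Psi_M$ has the same law as $\kappa_{a,M}(W,\cdot)$, defined to be $\kappa_a(W,z_j)$ on $A_j$ and $e_0$ elsewhere. By construction,

$$
\int_{S_a}\mathbb E\,\delta\bigl(\kappa_{a,M}(W,x),\kappa_a(W,x)\bigr)\,\lambda(dx)\le\frac2M.\tag{4}
$$

Since $\mathcal K$ is compact, a subsequence of $\Gamma_M$ converges in law to some $\Gamma$. Fix $a$, Borel sets $B_1,\dots,B_n\subseteq S_a$, and continuous functions $h_1,\dots,h_n$ on $\mathcal Y$. The function

$$
T(\gamma)=\prod_j\int\mathbf 1_{B_j}(x)\,h_j(y)\,\gamma(dx,dy)
$$

is bounded and continuous by (3). Each map $e\mapsto\int h_j\,de$ is bounded and uniformly continuous on $\mathcal P(\mathcal Y)$. Taking limits along the subsequence, and using (4) and then (L2), we get

$$
\begin{aligned}
\mathbb E\,T(\Gamma)=\lim_M\mathbb E\,T(\Gamma_M)
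&=\mathbb E\prod_j\int_{B_j}\int h_j(y)\,\kappa_a(W,x;dy)\,\lambda(dx)\\
&=\int_{B_1\times\dots\times B_n}\int\prod_jh_j(y^j)\,k_n(x;dy)\,\lambda^{\otimes n}(dx).
\end{aligned}
$$

These test functions determine measures on $S_a^n\times\mathcal Y^n$. Therefore $\mathbb E\bigotimes_jD(\Gamma,x^j)=k_n(x;\cdot)$ for $\lambda^{\otimes n}$-almost every $x\in S_a^n$. This holds for every $a$, so by (L1) it holds $P_n$-almost everywhere. The mechanism $(\Gamma,D)$ gives (R). ∎

*Proof of Theorem 3.2.* We first prove that 2 implies 1, by checking the hypothesis of Lemma 3.2. Let $A_1,\dots,A_r$ be as in that lemma.

Go once through the nonempty subsets $F\subseteq\{1,\dots,r\}$, in any order. If the current sets $(A_j)_{j\in F}$ co-occur, choose an $S_a$ that meets each in positive measure, and replace each of them by its intersection with $S_a$. Call the final sets $A'_j$.

The $A'_j$ are disjoint and have positive measure. Each lies in some $S_a$, so each is a cell. If $(A'_j)_{j\in F}$ co-occur, then the larger sets co-occurred when $F$ was processed, so one $S_a$ contains all of them.

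Choose $z_j\in A'_j$ outside every null set of the form $A'_j\cap S_a$. Then

$$
F\in\Delta(z)\iff(A'_j)_{j\in F}\text{ co-occur}.
$$

A minimal clique of $\Delta(z)$ that is not a face would give a hole. A chordless cycle of length at least four would give a cycle. Neither exists, so $\Delta(z)$ is chordal and Lemma 3.2 applies.

We now prove that an obstruction $A_1,\dots,A_m$ makes 1 false. Name two points of $\mathcal Y$ as 0 and 1. For each co-occurring index set $F$, define a law $K_F$ on bits $(\beta_i)_{i\in F}$ as follows.

- For a cycle, $F$ has at most two elements. Each bit is fair. We require $\beta_i=\beta_{i+1}$ on $\{i,i+1\}$ for $i<m$, and $\beta_m\ne\beta_1$ on $\{m,1\}$.
- For a hole, $|F|\le m-1$. Each unit vector has probability $1/(m-1)$, and the zero vector has the remaining probability.

Both families are consistent. In neither case do the marginals on co-occurring pairs come from a joint law of $m$ bits. For the cycle, the constraints contradict one another. For the hole, the events $\{\beta_i=1\}$ would be disjoint with total probability $m/(m-1)>1$.

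Draw $\theta\sim\mu$. The set $J=\{i:\theta(A_i)>0\}$ almost surely indexes co-occurring cells. Given $\theta$, draw $(\beta_i)_{i\in J}\sim K_J$ and, independently, i.i.d. causes $X^n\sim\theta$. Set $Y^n=\beta_i$ if $X^n\in A_i$, and $Y^n=0$ if $X^n$ lies in none of the cells.

This sequence is exchangeable. Given $\theta$ and all the causes, the bits used by $Y^{1:n}$ have law $K_F$, where $F$ indexes the cells visited by $X^{1:n}$. So (P) holds.

Suppose that (R) holds with a mechanism $(W',\psi)$, and put $p_w(x)=\psi(w,x;\{1\})$. Two causes in the same $A_i$ always have the same effect. So for almost every $w$,

$$
\int_{A_i\times A_i}p_w(x)\bigl(1-p_w(x')\bigr)\,P_2(dx,dx')=0.
$$

The sets $A_i\cap\{p_w>0\}$ and $A_i\cap\{p_w<1\}$ therefore do not co-occur. Since $A_i$ is a cell, one of them is $\lambda$-null. So $p_w$ equals a constant $b_i(w)\in\{0,1\}$ almost everywhere on $A_i$. This constant is measurable in $w$, being the average of $p_w$ over $A_i$.

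Both marginals of $P_2$ are $\lambda$. For co-occurring $A_i$ and $A_j$, conditioning on $X^1\in A_i$ and $X^2\in A_j$ therefore shows that $(b_i(W'),b_j(W'))$ has law $K_{\{i,j\}}$. This is a joint law of the kind we have just excluded. ∎

The theorem covers many models in which no environment sees every cause.

**Corollary 3.2.1.** *Let the cause be real-valued. Suppose almost every $\theta$ is equivalent to the restriction of a fixed $\sigma$-finite measure to an interval, which may depend on $\theta$. Then (P) implies (R) for every standard Borel effect.*

*Proof.* Each $S_a$ agrees with an interval $I_a$ outside a $\lambda$-null set. In Lemma 3.2, choose the $z_j$ outside all these null sets. A clique of $\Delta(z)$ is a face, because an interval containing its extreme points contains all its points. In any cycle, the two neighbours of the leftmost point are adjacent, because an interval reaching the farther neighbour contains the nearer one. So $\Delta(z)$ is chordal. ∎

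This includes every hyperprior on unimodal densities on the line. Convex supports in the plane are not enough. Take the uniform laws on three thin rectangles around the sides of a triangle. The overlaps at the three corners form a hole.

### 3.4 Classification of Graphs and Alphabets

A DAG is a *multitree* if there is at most one directed path from any node to any other.

**Theorem 3.3.** *Let $G$ be a DAG whose alphabets are standard Borel with at least two points. Then $\mathcal I=\mathcal C$ if and only if $G$ is a multitree and every node with a child has a two-point alphabet. In every other case, some law in $\mathcal C$ violates (B) with $n=2$.*

*Proof.* We first prove sufficiency. Take a law in $\mathcal C$ and a node $i$ with at least one parent.

Count each node among its own ancestors. Distinct parents of $i$ have disjoint ancestor sets, since a common ancestor would have two paths to $i$. The block factorisation on the union of these ancestor sets splits into a product. So the parents form mutually independent exchangeable binary sequences.

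Let $J$ be the set of parents whose sequence is almost surely constant in $n$. For any other parent, the directing measure charges both values with positive probability, so every finite binary string has positive probability. By independence, parent configurations of positive probability co-occur exactly when they agree on $J$.

Agreement on $J$ is an equivalence relation. Up to null sets, each cell lies in one class, and cells co-occur exactly when they lie in the same class. So there is no obstruction. The parent space is finite, hence dominated, and Theorem 3.2 gives (R) at $i$. By Lemma 2.1, the law is in $\mathcal I$.

We now prove necessity. Name two points of each alphabet as 0 and 1. When applying the tests of Section 2.2, read any effect other than 1 as 0.

Suppose there is an edge $j\to i$ with $|\mathcal X_j|\ge3$. Put the law of Lemma 2.2 on $(X_j,X_i)$, and make every other variable constant. This law is block Markov and satisfies (P) at every node, so it is in $\mathcal C$. It violates (B) at $i$.

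Suppose instead that $G$ is not a multitree. Choose two distinct directed paths with the same endpoints and minimal total length, say from $a$ to $i$. By minimality they share no internal node, and at least one has an internal node. Let $l\ne a$ be the predecessor of $i$ on that path. Let $j$ be its predecessor on the other path, where possibly $j=a$.

Take $(U,V,Y)$ from Lemma 2.3. Set $X_l=V$ and $X_i=Y$. Set every other node on the two paths equal to $U$, and make all remaining nodes constant.

Every node other than $i$ is produced by an independent mechanism that reads at most its predecessor on a path. Given the entire sequences at those nodes, the law of $X_i^{1:n}$ depends only on $(X_j,X_l)^{1:n}$. So the law is block Markov and satisfies (P) at every node, and it is in $\mathcal C$. The parent configuration of $i$ determines and is determined by $(U,V)$. By Lemma 2.3, (B) fails at $i$. ∎

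For two variables, the theorem thus holds without further assumptions exactly when the cause is binary, and the effect may be arbitrary. For three binary variables, it holds for chains, forks and colliders, and fails for the complete DAG.

## 4 Applications

1. **Causal discovery with continuous data.** Under positive densities, Corollary 3.1.1 shows that the independences (1) express the whole content of the independent mechanisms assumption. No parametric form or smoothness is needed. Results that assume independent mechanisms and use only $\mathcal I\subseteq\mathcal C$ are unaffected by our counterexamples.

2. **Orienting edges that independence tests cannot orient.** The law of Lemma 2.2 is generated by independent mechanisms in the direction $Y\to X$, since $Y$ is a fair bit and $X$ is a random injective function of it. It therefore satisfies (1) in both directions. The inequality in that lemma excludes $X\to Y$ using two samples per environment.

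3. **Predicting a randomised experiment.** Suppose $P_n\ll\lambda^{\otimes n}$ for all $n$, and consider drawing the causes i.i.d. from $\lambda$ while keeping the kernels $k_n$. The proof of Theorem 3.1 shows that some versions of these kernels then define an exchangeable sequence if and only if (R) holds. So conditional independence alone does not ensure that this intervention has any exchangeable outcome consistent with the observed conditionals.

### 4.1 Limitations

Theorem 3.3 covers all laws, but the criterion of Theorem 3.2 for a given hyperprior requires domination. This assumption cannot simply be removed. In Lemma 2.4, all finite families of sets of positive measure co-occur, yet (R) fails. We do not characterise the undominated hyperpriors for which (P) implies (R).

Our positive results also concern infinite exchangeable sequences and exact independences. They give no rates for finite or approximate versions.

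## 5 Related Work

### 5.1 Independent Mechanisms and Exchangeability

Independent priors on the conditionals of a Bayesian network appear as global parameter independence in Spiegelhalter and Lauritzen (1990). Janzing and Schölkopf (2010) formulate independence of mechanisms algorithmically.

The closest work is Guo et al. (2023). Condition (1), the inclusion $\mathcal I\subseteq\mathcal C$, and the equivalence for binary pairs are theirs. Theorem 3.3 contains their bivariate theorem. Lemma 2.3 shows that the multivariate converse does not hold for all binary laws, and Theorems 3.1–3.3 supply conditions under which it does.

### 5.2 De Finetti Theorems for Conditional Distributions

Barrett and Leifer (2009) and Christandl and Toner (2009) prove de Finetti theorems for symmetric no-signalling conditional distributions. Their conditionals are defined on every tuple of inputs. For finite alphabets, the second part of Theorem 3.1 is essentially this result. In our setting, conditionals are specified only on tuples that can occur in one environment, which is the source of the obstructions.

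### 5.3 Marginal Problems and Bell Inequalities

Vorob'ev (1962) characterised the finite complexes on which consistent marginals always extend. The description by chordal graphs appears in Beeri et al. (1983). Fine (1982) and Abramsky and Brandenburger (2011) relate such extensions to Bell inequalities and contextuality.

The finite inconsistent systems that we use come from this literature, as does the convex duality behind the first part of Theorem 3.1. The last step of Lemma 2.4 is the classical non-measurability of a continuum of independent variables (Doob, 1937). Our contribution is to connect these ideas with condition (1), to glue measurable random kernels over a continuum of causes and environments, and to classify the graphs and alphabets.

### 5.4 Inequality Constraints in Causal Models

Pearl (1995) showed that latent variables can impose inequalities beyond conditional independence. Henson et al. (2014) study which latent-variable graphs do so, and Wood and Spekkens (2015) examine the consequences of Bell experiments for causal discovery. In our setting, the graph has no hidden confounder between different variables. The inequalities arise because different samples share a mechanism.

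## 6 Conclusion

The causal de Finetti theorem extends to every DAG and all standard Borel alphabets when finite samples have positive densities. Without assumptions on the law, it holds exactly for multitrees in which every variable with a child is binary. For a dominated cause, it can fail precisely when the supports of the environments contain a cycle or a hole, and every such failure violates an inequality on finitely many samples.
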